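# Growth-Optimal E-Processes Minimize Abandonment When the Agent Is Uncertain

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal commits to a level-$\alpha$ sequential test. An agent pays for the observations, is rewarded on rejection, and may quit. If the agent knows the alternative, growth-optimal e-processes are known to be suboptimal. We prove that this conclusion reverses, as $\alpha\to0$, if the agent assigns any fixed positive probability to the experiment not being worth completing. In the Gaussian model, a single untuned mixture e-process minimizes the abandonment probability over all e-processes up to a factor $1+o(1)$, simultaneously across regular priors, rewards, and true effects. For composite and nonparametric nulls, every e-process with logarithmic regret matches the best tailored test once the reward is raised by the price of $O(\log\log(1/\alpha))$ observations. For two hypotheses, we find the optimal abandonment probability with its exact constant and determine precisely when the likelihood ratio attains it.

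## 1 Introduction

Consider a company that must run a trial before its product can be approved. The regulator announces a test with type-I error at most $\alpha$. The company pays for each observation and is free to withdraw. It does not know whether the product works, so discouraging data affect it in two ways: approval moves further away, and the product looks less likely to be good. The regulator wants as few good products as possible to be abandoned. It knows neither the effect size, nor the company's beliefs, nor what approval is worth to the company.

Anonymous (2026) formulated this design problem for an agent who knows the data-generating distribution. That paper shows that the likelihood ratio, which maximizes the growth of evidence, can be beaten by a slower and less volatile tempered process. It leaves open the optimum over all e-processes, and robustness to an unknown alternative and reward. Its result calls the standard design criterion for e-processes into question whenever data collection is delegated.

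We show that the standard criterion is asymptotically correct once the agent learns from the data. An informed agent quits only after log-evidence has fallen by order $\log(1/\alpha)$. An uncertain agent loses confidence much sooner, within order $\log\log(1/\alpha)$ observations. At that stage the test matters only through the net gain that the agent expects if the product proves good, and fast growth maximizes this gain.

There are three main results. Theorem 4.1 shows that the half-normal mixture is asymptotically optimal in the Gaussian model, even against tests designed with knowledge of the prior, the reward, and the true effect. Theorem 4.4 treats general nulls and priors, and shows that logarithmic regret suffices. Theorem 4.6 solves the two-hypothesis problem to first order and locates the boundary of the phenomenon. Every comparison is with all valid tests, and concerns the ratio of abandonment probabilities.

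## 2 Related Work

On the statistical side, growth optimality is the usual criterion for choosing an e-process (Grünwald et al., 2024). Mixture rules nearly minimize expected sample size (Pollak, 1978), and regret bounds imply optimal growth rates and expected rejection times (Waudby-Smith et al., 2025). Clerico et al. (2026) maximize a prescribed reward of the rejection time. In these works, sampling is not ended by a second party responding to the test.

On the economic side, Tetenov (2016) and Bates et al. (2022) relate valid tests to the incentives of null agents. Chugg et al. (2026) characterize null-deterring sequential contracts, with an entry fee and no per-observation cost. Artola Velasco et al. (2026) study a Bayesian agent who may quit, but fix the e-process and optimize a subsidy. Our model is that of Anonymous (2026), with the known alternative replaced by a prior.

In delegated experimentation, Henry & Ottaviani (2019) and McClellan (2022) study a Bayesian regulator with two states and Brownian evidence. McClellan shows that the optimal approval threshold falls after bad news. We use this idea in one construction, in the form of a CUSUM test with growing thresholds (see Huang & Veeravalli, 2024). Our main results bound what such history dependence can gain under a type-I error constraint.

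The principle that no strategy gets far ahead of the log-optimal one comes from gambling (Breiman, 1961; Bell & Cover, 1980; Ramdas, 2026). Our imitation lemma converts a comparison of rejection times into a comparison of optimal quitting times. Granting a simple mechanism slightly more resources follows Bulow & Klemperer (1996). The auxiliary stopping problem in Appendix A.3, and its ladder-variable solution, are of the kind studied by Lorden (1977).

## 3 Problem Setup

The observations $X_1,X_2,\ldots$ are i.i.d. on a standard Borel space, $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, and $\mathcal P_0$ is the null class. We write $U=\log(1/\alpha)$.

**Definition 3.1.** An e-process is a nonnegative adapted process $E$ with $E_0=1$ and $\mathbb E_P E_\nu\le1$ for all $P\in\mathcal P_0$ and all finite stopping times $\nu$.

The rejection time $\tau=\tau_E=\inf\{t:E_t\ge1/\alpha\}$ satisfies $\mathbb P_P(\tau<\infty)\le\alpha$ for $P\in\mathcal P_0$. Conversely, any stopping time $\tau\ge1$ with this property arises from $E_t=\mathbf 1\{\tau\le t\}/\alpha$, $t\ge1$. Optimizing over e-processes therefore means optimizing over all level-$\alpha$ sequential tests.

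The agent pays one unit per observation and receives $\rho$ on rejection. It has a prior $\Pi$ on a class $\mathcal Q$ of distributions, which may include nulls. Under $\mathbb P_\Pi$, a distribution $G$ is drawn from $\Pi$ and the data are i.i.d. from $G$. On $\{t<\tau\}$ the continuation value is

$$C_t=\operatorname*{ess\,sup}_{\nu>t}\ \mathbb E_\Pi\big[\rho\mathbf 1\{\tau\le\nu,\ \tau<\infty\}-(\tau\wedge\nu-t)\mid\mathcal F_t\big].$$

The agent quits at $\sigma=\inf\{t<\tau:C_t\le0\}$, where $\inf\varnothing=\infty$. Sampling ends at $T=\tau\wedge\sigma$. The success event is $\mathcal S=\mathcal S(E,\rho)=\{\tau<\sigma\}$, and it increases with $\rho$.

Let $V_t=\max(C_t,0)$ before rejection and $V_t=\rho$ afterwards. The Bellman equation makes $V_{t\wedge T}-t\wedge T$ a martingale. Since $0\le V_t\le\rho$, the time $T$ is integrable. Optional stopping gives, on $\{t<T\}$,

$$0<C_t=\mathbb E_\Pi[\rho\mathbf 1_{\mathcal S}-(T-t)\mid\mathcal F_t],\qquad\text{hence}\qquad \mathbb P_\Pi(\mathcal S\mid\mathcal F_t)>1/\rho.\tag{1}$$

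**Definition 3.2.** A distribution $F$ is in the support of $\Pi$ if $\Pi\{G:\chi^2(F\|G)<\eta\}>0$ for every $\eta>0$.

For Gaussian means and finite alphabets, this is the usual topological support. For $B\in\mathcal F_t$, Cauchy–Schwarz gives $\mathbb P_F(B)^2\le\{1+\chi^2(F\|G)\}^t\,\mathbb P_G(B)$. Integrating over $G$ shows that, for $F$ in the support and every $\eta>0$, there is a constant $K(\eta)$ such that

$$\mathbb P_F(B)\le K(\eta)\,e^{\eta t}\,\mathbb P_\Pi(B)^{1/2},\qquad B\in\mathcal F_t,\ t\ge0.\tag{2}$$

For such $F$, define the abandonment probability and its optimal value by

$$\beta_F(E,\rho)=1-\mathbb P_F\{\mathcal S(E,\rho)\},\qquad \beta_F^\star(\rho)=\inf_E\beta_F(E,\rho).$$

The infimum is over all e-processes, which may depend on $\alpha$, $\rho$, $\Pi$, and $F$.

**Remark 3.3.** Let $\gamma(G)=\inf_{P\in\mathcal P_0}d_{\rm KL}(G\|P)$. Rejection under $G$ requires about $U/\gamma(G)$ observations, so $U/\rho$ is the break-even growth rate. Anonymous (2026) takes $\Pi$ to be a point mass at $Q$, with $\rho\gamma(Q)/U\to r>1$. We use the same reward scaling, and let $\Pi$ put mass below break-even.

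## 4 Optimality of Growth-Optimal E-Processes

### 4.1 The Gaussian case

Let $X_i\sim N(\theta,1)$, let the null be $\theta\le0$, and put $S_t=X_1+\cdots+X_t$. The half-normal mixture, an instance of the method of Robbins (1970), is

$$M_t=\int_0^\infty e^{\lambda S_t-\lambda^2t/2}\,2\phi(\lambda)\,d\lambda=\frac{2}{\sqrt{t+1}}\exp\Big\{\frac{S_t^2}{2(t+1)}\Big\}\,\Phi\Big(\frac{S_t}{\sqrt{t+1}}\Big).\tag{3}$$

Call a prior on $\theta$ *regular at* $\theta_c$ if, on some neighborhood of $\theta_c$, it either vanishes or has a density bounded away from zero and infinity. For $\theta_c>0$ this covers normal priors, their mixtures with an atom at zero, and finitely supported priors without an atom at $\theta_c$.

**Theorem 4.1.** *Suppose $\sqrt{2U/\rho}\to\theta_c\in(0,\infty)$ as $\alpha\downarrow0$. Let $\Pi$ be regular at $\theta_c$, with $\Pi(\theta<\theta_c)>0$. Then, for every $\theta_0\ne\theta_c$ in the support of $\Pi$,*

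$$\frac{\beta_{\theta_0}(M,\rho)}{\beta^\star_{\theta_0}(\rho)}\longrightarrow1.$$

The process $M$ depends on none of $\alpha,\rho,\Pi,\theta_0$. A principal who knew all four, and could use any history-dependent test, would prevent only a vanishing fraction of the abandonments. The proof is in Appendix A.1.

### 4.2 Beyond the Gaussian case: e-processes with logarithmic regret

We now allow a general null class and a general e-process $M$.

**Assumption 4.2.** For each $G\in\mathcal Q$, the infimum $\gamma(G)$ is finite and attained at some $P_G\in\mathcal P_0$. Put $\ell_G=\log(dG/dP_G)$ and $Z_t^G=\sum_{i\le t}\ell_G(X_i)$.

(i) There is $K_0$ such that $\mathbb E_G\exp\big[|\ell_G(X_1)|/\{K_0(1+\gamma(G))\}\big]\le2$ for all $G\in\mathcal Q$.

(ii) For each $g>0$ there is $K_g$ such that, whenever $\gamma(G)\ge g$,

$$\log M_t\ge Z_t^G-K_g\{1+\gamma(G)\}\log(t+1)\quad\text{for all }t,\ \ \mathbb P_G\text{-a.s.}$$

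**Remark 4.3.** Appendix A.4 verifies the assumption for the mixture (3), for the universal portfolio for a bounded mean, and for universal inference with a convex null on a finite alphabet. In the last two cases, $\mathcal Q$ contains every distribution on the sample space. The assumption also covers the oracle Donsker–Varadhan process studied by Anonymous (2026), without that paper's local stability condition.

**Theorem 4.4.** *Suppose Assumption 4.2 holds. Let $\Pi$ be any prior on $\mathcal Q$, let $F\in\mathcal Q$ be in its support, and fix $0<\kappa_1<\kappa_2$ and $A>0$. There are positive constants $K,A_0,c$ such that the following hold for all sufficiently small $\alpha$ and all $\rho\in I_\alpha=[U/\kappa_2,U/\kappa_1]$.*

*(a) If $\gamma(F)>\kappa_2$, then every e-process $E$ satisfies*

$$\mathbb P_F\big\{\mathcal S(E,\rho)\setminus\mathcal S(M,\rho+K\log U)\big\}\le U^{-A}.$$

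*(b) If, in addition, $\Pi\{G:\gamma(G)<\kappa_1,\ d_{\rm KL}(G\|F)<\infty\}>0$, then $\beta_F^\star(\rho)\ge U^{-A_0}$ and*

$$\beta_F(M,\rho+K\log U)\le(1+U^{-A})\,\beta_F^\star(\rho).$$

*(c) If $\gamma(F)<\kappa_1$, then $\beta^\star_F(\rho)\ge1-e^{-cU}$.*

The reward is of order $U$, while the entire benefit of optimal design is worth only $O(\log U)$. Part (b) also explains the difference from an informed agent. Under doubt, no test makes abandonment rarer than a power of $1/\log(1/\alpha)$. The failures that tempering prevents have probability a power of $\alpha$, and are negligible in comparison.

For most rewards, no increase is needed.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4(b),*

$$0\le\frac1{|I_\alpha|}\int_{I_\alpha}\log\frac{\beta_F(M,\rho)}{\beta^\star_F(\rho)}\,d\rho=O\Big(\frac{\log^2U}{U}\Big).$$

*In particular, $\beta_F(M,\rho)=\{1+o(1)\}\beta_F^\star(\rho)$ outside a vanishing fraction of $I_\alpha$.*

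### 4.3 The optimal abandonment probability for two hypotheses

Let $\mathcal P_0=\{P\}$, and let the prior give mass $\varepsilon$ to $P$ and $1-\varepsilon$ to $Q$. Assume that $\gamma=d_{\rm KL}(Q\|P)$ and $\delta=d_{\rm KL}(P\|Q)$ lie in $(0,\infty)$, and that $\log(dQ/dP)$ is non-arithmetic. Write $\Lambda_t=\prod_{i\le t}(dQ/dP)(X_i)$ and $\omega=\varepsilon/(1-\varepsilon)$.

To find where growth optimality stops being the right criterion, we let all parameters vary. Suppose $\rho\to\infty$, $\limsup\varepsilon<1$, and

$$\frac U\rho\to\kappa\in[0,\gamma),\qquad\frac{\log(1/\varepsilon)}\rho\to s\in[0,\infty),\qquad\alpha\rho\to a\in[0,\infty).\tag{4}$$

If $a>0$, assume also that $P$ is nonatomic. Let $z(a)\in(0,1]$ solve $z-1-\log z=\delta a$, so that $z(0)=1$.

**Theorem 4.6.** *Under these conditions the following hold.*

*(a) The optimum over all e-processes is*

$$\beta_Q^\star(\rho)\sim\frac{z(a)\,\omega}{\delta\rho\,(1-\kappa/\gamma)}.$$

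*(b) If $\kappa+s<\gamma$, the likelihood ratio satisfies*

$$\beta_Q(\Lambda,\rho)\sim\frac{\omega}{\delta\rho\,\{1-(\kappa+s)/\gamma\}}.$$

*Otherwise $\rho\beta_Q(\Lambda,\rho)/\omega\to\infty$. Hence $\beta_Q(\Lambda,\rho)\sim\beta_Q^\star(\rho)$ if and only if $s=a=0$.*

*(c) Let $\kappa>0$ and $s=0$. Let $E_t=\prod_{i\le t}e(X_i)$ be an e-process such that, under $Q$, $\log e(X_1)$ has mean $g>\kappa$ and a moment-generating function that is finite near zero. Then*

$$\beta_Q(E,\rho)\sim\frac{\omega}{\delta\rho\,(1-\kappa/g)}.$$

For fixed $\varepsilon$ and $\kappa>0$, we have $s=a=0$. These product e-processes are then ranked by growth rate alone, and their variance plays no role.

The two exceptions in (b) have different causes. When $s>0$, the agent is so confident that it persists through a loss of evidence of order $\rho$, and forgiving that loss helps. When $a>0$, false approvals have nonnegligible value to the agent, as in Tetenov (2016). The principal can then spend its error budget to pay for further sampling.

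## 5 Numerical Illustration

We evaluate the limits in Theorem 4.6 for $P=N(0,1)$ and $Q=N(\mu,1)$. These are values of the asymptotic formulas, not simulations.

Put $r=\gamma/\kappa$. The tempered process with parameter $\lambda$ has growth rate $(2\lambda-\lambda^2)\gamma$. For an informed agent, the exponent-optimal parameter solves $r\lambda_r^2(2-\lambda_r)=1$ (Anonymous, 2026, Corollary 4.3). For any fixed $\varepsilon\in(0,1)$, its abandonment probability exceeds the optimum by the limiting factor $(1-1/r)/(1-\lambda_r)$.

| $r$ | $\lambda_r$ | Tempered / optimal | Likelihood ratio / optimal |
|---|---|---|---|
| 1.10 | 0.916 | 1.08 | 1 |
| 1.25 | 0.825 | 1.14 | 1 |
| 2.00 | 0.597 | 1.24 | 1 |

If instead $\varepsilon=\alpha^p$ with $0<p<r-1$, the likelihood ratio loses a factor $(r-1)/(r-1-p)$. If $\varepsilon$ is fixed, $\mu=1$, and $\alpha\rho\to1$, it loses a factor $1/z(1)\approx3.31$.

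## 6 Discussion

The trade-off between growth and fluctuation found for an informed agent disappears, asymptotically, under any fixed doubt. Standard low-regret e-processes then solve the principal's problem, and the principal need not elicit beliefs or rewards to use them.

The results have three limits. They are asymptotic, and their constants depend on the prior, so tempering may still help a very confident agent at a given $\alpha$. In the generality of Section 4.2, we need either a small increase in the reward or an exceptional set of rewards. Finally, we do not identify the exact finite-$\alpha$ optimizer, or the optimum when $\alpha\rho\to\infty$.

## A Appendix

Throughout, $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $\alpha$, $\rho$, time, or the competing e-process. Inequalities are asserted for sufficiently small $\alpha$.

### A.1 Proof of Theorem 4.1

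We use Theorem 4.4 and Lemma A.3, which are proved independently in Appendix A.2.

Choose $\kappa_1<\theta_c^2/2<\kappa_2$ so close together that $\Pi\{\gamma(G)<\kappa_1\}>0$ and $\gamma(N(\theta_0,1))\notin[\kappa_1,\kappa_2]$. If $\theta_0<\theta_c$, Theorem 4.4(c) proves the claim.

Let $\theta_0>\theta_c$. Theorem 4.4(b) gives $D=O(\log\rho)$ with $\beta_{\theta_0}(M,\rho+D)\le\{1+o(1)\}\beta^\star_{\theta_0}(\rho)$, and a polynomial lower bound on $\beta^\star_{\theta_0}(\rho)$. It therefore suffices to prove

$$\beta_{\theta_0}(M,\rho)\le\{1+o(1)\}\,\beta_{\theta_0}(M,\rho+D)+o(\rho^{-A})\quad\text{for every }A.\tag{5}$$

We show that the extra reward $D$ is worth less than a small shift in the first observation. Put

$$L=\log\rho,\quad b=\sqrt{2U/\rho},\quad h=L^{-1},\quad x=L^{-3},\quad m=\lfloor\rho^{1/2}\rfloor,\quad d=\rho^{4/5}.$$

Call a state $(t,S_t)=(t,s)$ *early* if $t\le L^2$ and $|s|\le L^3$. By (3), $M$ does not reject at an early state. Let $\mu_{t,s}$ be the posterior, and let $C_{\tilde\rho}(t,s)$ be the continuation value under $M$ with reward $\tilde\rho$.

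**Step 1: a reduced stopping problem.** Let $W(\theta)=\rho(1-b^2/\theta^2)$ for $\theta>b$, and $W(\theta)=0$ otherwise. Define

$$C^\circ(t,s)=\sup_{1\le\nu\le m}\int\big\{W(\theta)\,\mathbb P_\theta(\nu=m)-\mathbb E_\theta\nu\big\}\,\mu_{t,s}(d\theta),$$

where $\nu$ is a stopping time counting further observations. We claim that, at early states and for $\tilde\rho\in[\rho,\rho+D]$,

$$|C_{\tilde\rho}(t,s)-C^\circ(t,s)|\le Kd\,\mu_{t,s}(\theta>b-x)+1/\rho.\tag{6}$$

Let $N$ be the number of further observations until rejection. Let $\mathcal G$ be the event that $|\sum_{i\le j}(X_{t+i}-\theta)|\le L\sqrt j$ for all $j\le5\rho$. Its complement has $\mathbb P_\theta$-probability at most $10\rho e^{-L^2/2}$.

By (3), at times $k\le6\rho$ the rejection boundary for $S_k/\sqrt{k+1}$ is $\sqrt{2U}+O(1)$. On $\mathcal G$, this statistic at $k=t+j$ equals $\theta j/\sqrt{t+j+1}+O(L^3)$.

Suppose $\theta\ge b/2$, and put $j_0=2U/\theta^2=\rho b^2/\theta^2$. For $j\le j_0-d$, the leading term is at most $\theta\sqrt j\le(2U-b^2d/4)^{1/2}$. For $j=\lfloor j_0+d\rfloor$, it is at least $\theta\sqrt{j-t-1}\ge(2U+b^2d/8)^{1/2}$. Since $d/\sqrt\rho\gg L^3$, on $\mathcal G$ we have

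$$|N-\rho b^2/\theta^2|\le d\quad(\theta\ge b/2),\qquad N\ge4\rho-d\quad(\theta<b/2).\tag{7}$$

The second bound follows from the first by monotonicity in $\theta$.

For the upper bound in (6), take any quitting rule $\tilde\nu\ge1$, redefined as $\infty$ on success, and set $\nu=\tilde\nu\wedge m$. On failure the payoff is at most $-\nu$. On success, $\nu=m$ and the payoff is $\tilde\rho-N$. By (7), on $\mathcal G$ this is at most $W(\theta)+2d$ if $\theta>b-x$, and at most $-m$ otherwise. Thus on $\mathcal G$ the payoff is at most

$$W(\theta)\mathbf 1\{\nu=m\}-\nu+3d\,\mathbf 1\{\theta>b-x\}.$$

For the lower bound, take any $\nu\in[1,m]$. Quit after $\nu$ observations, unless $\nu=m$ and their mean is at least $b$. In that case continue up to $\lfloor2\rho\rfloor$ further observations in total.

On $\mathcal G$, the mean of the $m$ observations is within $d/\rho$ of $\theta$. If the rule continues past $m$, then $\theta\ge b-d/\rho$, and (7) gives a payoff of at least $W(\theta)-Kd$. If it quits at $m$, then $W(\theta)\le Kd\,\mathbf 1\{\theta>b\}$. Thus on $\mathcal G$ the payoff is at least

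$$W(\theta)\mathbf 1\{\nu=m\}-\nu-Kd\,\mathbf 1\{\theta>b-x\}.$$

Off $\mathcal G$, each comparison fails by at most $K\rho$. Taking expectations proves (6).

**Step 2: quitting requires a pessimistic posterior.** At an early state, write $\mu=\mu_{t,s}$ and $p=\mu(\theta>b-2x)$. The log-likelihood $\theta s-t\theta^2/2$ varies by $O(1)$ on $[b-2x,b+3x]$. Regularity therefore gives $\mu(\theta\ge b+2x)\ge cp$.

In the reduced problem, take $\lceil L^8\rceil$ observations, and continue to $m$ only if their mean is at least $b+2x$. For $\theta\le b$, this has probability at most $e^{-2L^2}$. For $\theta\ge b+2x$, it has probability at least $1/2$, and $W(\theta)\ge c\rho x$. Hence

$$C^\circ(t,s)\ge(c\rho x-m)p-L^8-2.$$

Since $\rho x\gg d\ge m$, (6) yields

$$C_\rho(t,s)\le0\ \Longrightarrow\ p\le KL^{11}/\rho.\tag{8}$$

In particular, the agent does not quit at time zero, because $\theta_0>\theta_c$ is in the support of $\Pi$.

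**Step 3: a shift outweighs the extra reward.** Let $t\ge1$, let $(t,s)$ and $(t,s-h)$ be early, and suppose $C_\rho(t,s)\le0$. We show that $C_{\rho+D}(t,s-h)<0$.

We have $\mu_{t,s-h}=w\mu/Z$, where $w(\theta)=e^{-h(\theta-b+x)}$ and $Z=\int w\,d\mu$. Here $w\le1$ on $\{\theta\ge b-x\}$, $w\le2$ on $\{\theta>b-2x\}$, and $w\ge1+hx$ on $\{\theta\le b-2x\}$. By (8), $Z\ge(1+hx)(1-p)\ge1+hx/2$.

For any $\nu\in[1,m]$, multiplication by $w$ does not increase the reward term in $C^\circ$. For the cost term,

$$\int(w-1)\,\mathbb E_\theta\nu\,d\mu\ge\int_{\theta\le b-2x}(w-1)\,d\mu-mp\ge Z-1-(m+1)p.$$

Therefore $ZC^\circ(t,s-h)\le C^\circ(t,s)+(m+1)p-(Z-1)$. Also $\mu_{t,s-h}(\theta>b-x)\le p$. Applying (6) at both states gives

$$C_{\rho+D}(t,s-h)\le-hx/3+K(dp+1/\rho).$$

This is negative, because $hx=L^{-4}$ and $dp=O(L^{11}\rho^{-1/5})$.

**Step 4: change of measure.** Let $X^-$ be the data sequence with $X_1$ replaced by $X_1-h$. Suppose that the agent with reward $\rho$ quits on $X$ by time $L^2$, and that $\max_{t\le L^2}|S_t|\le L^3-1$. By Steps 2 and 3, the agent with reward $\rho+D$ quits on $X^-$. By Lemma A.3 and a Gaussian tail bound, all other failures on $X$ have $\mathbb P_{\theta_0}$-probability at most $Ke^{-cL^2}$.

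The density of the law of $X^-$ relative to that of $X$, at first coordinate $y$, is $\exp\{-h(y-\theta_0)-h^2/2\}$. This is at most $\exp(L^{-1/4})$ when $|y-\theta_0|\le L^{3/4}$. Hence

$$\beta_{\theta_0}(M,\rho)\le e^{L^{-1/4}}\beta_{\theta_0}(M,\rho+D)+Ke^{-cL^{3/2}},$$

which proves (5). ∎

### A.2 Proof of Theorem 4.4

Let $\tau,\sigma,T,\mathcal S$ refer to an arbitrary e-process $E$ with reward $\rho\in I_\alpha$. Write $Z_t=Z_t^G$ under $\mathbb P_G$.

Assumption 4.2(i) and Bernstein's maximal inequality give, for each fixed $x>0$ and uniformly in $G$,

$$\mathbb P_G\Big(\max_{k\le t}|Z_k-k\gamma(G)|\ge x\{1+\gamma(G)\}t\Big)\le2e^{-ct}.\tag{9}$$

Changing measure to $P_G$ gives, for every $y$,

$$\mathbb P_G(\tau<\infty,\ Z_\tau\le U-y)\le e^{U-y}\alpha=e^{-y}.\tag{10}$$

**Lemma A.1.** *Fix $0<g<g'$. The following hold uniformly in $G$ and $E$.*

1. *If $\gamma(G)\le g$, then $\mathbb P_G(\log M_t\ge g't)\le Ke^{-ct}$.*
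2. *If $\gamma(G)\ge g'$, then $\mathbb P_G(\log M_t\le gt)\le Ke^{-ct}$.*
3. *If $\gamma(G)\le g$, then $\mathbb P_G(\tau\le U/g')\le Ke^{-cU}$.*

*Proof.* For the first claim, $\mathbb E_G[M_te^{-Z_t}]\le\mathbb E_{P_G}M_t\le1$. Combine Markov's inequality with (9).

For the second, put $x=(g'-g)/(1+g')$, so that $\gamma(G)-g\ge x\{1+\gamma(G)\}$. For large $t$, the regret in Assumption 4.2(ii) is at most $x\{1+\gamma(G)\}t/2$. Apply (9) with $x/2$.

For the third, apply (10) with $y=U(g'-g)/(2g')$. By (9), $\max_{k\le U/g'}Z_k\le U-y$ outside an event of probability $Ke^{-cU}$. ∎

The next lemma says that no test retains an agent whose product is below break-even.

**Lemma A.2.** *Fix $g\in(0,\kappa_1)$. There is $c_0>0$ such that, for all $E$ and all $t\le c_0U$,*

$$\mathbb P_\Pi(\sigma>t,\ \log M_t\le gt)\le KUe^{-ct},\qquad\mathbb P_\Pi(\sigma>t,\ \gamma(G)\le g)\le KUe^{-ct}.$$

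*Proof.* Choose $g<g_1<g_2<\kappa_1$, and choose $c_0$ with $c_0U+\rho+1\le U/g_2$. Put $R=\{\tau\le U/g_2\}$ and $B=\{\log M_t\le gt\}$.

Any rule that continues at time $t$ has payoff at most $\rho\mathbf 1_R-1$. Hence $\mathbb P_\Pi(R\mid\mathcal F_t)\ge1/\rho$ on $\{t<T\}$. The same holds on $\{\tau\le t\}$, and so on $\{\sigma>t\}$. It follows that

$$\mathbb P_\Pi(B,\sigma>t)\le\rho\,\mathbb P_\Pi(B\cap R)\le\rho\big\{\mathbb P_\Pi(B,\gamma(G)\ge g_1)+\mathbb P_\Pi(R,\gamma(G)<g_1)\big\}.$$

Claims 2 and 3 of Lemma A.1 give the first bound. For the second, use the first with a slightly larger $g$, together with claim 1. ∎

**Lemma A.3.** *Suppose $\gamma(F)>\kappa_2$. Let $\sigma'$ be the quitting time under $M$ with any reward $\rho'\ge U/\kappa_2$. Then $\tau_M<\infty$ $\mathbb P_F$-a.s., and $\mathbb P_F(t\le\sigma'<\infty)\le Ke^{-ct}$ for all $t$.*

*Proof.* Finiteness follows from claim 2 of Lemma A.1. Choose $\kappa_2<g_1<g_2<g_3<\gamma(F)$, and put $n=\lceil U/g_1\rceil$. Then $n\le(1-\eta)\rho'$ for some fixed $\eta>0$.

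Let $B=\{\log M_t>g_3t\}$. The event $B\cap\{\sigma'=t\}$ is empty unless $t<n$. On this event, the rule that quits at $n$ shows

$$0\ge\rho'\,\mathbb P_\Pi(\tau_M\le n\mid\mathcal F_t)-n,$$

so $\mathbb P_\Pi(\tau_M>n\mid\mathcal F_t)\ge\eta$. By Lemma A.1,

$$\eta\,\mathbb P_\Pi(B,\sigma'=t)\le\mathbb P_\Pi(B,\gamma(G)\le g_2)+\mathbb P_\Pi(\log M_n\le g_1n,\ \gamma(G)>g_2)\le Ke^{-ct}.$$

Inequality (2), with a sufficiently small exponent, gives an exponential bound under $\mathbb P_F$. Also $\mathbb P_F(B^c)\le Ke^{-ct}$ by Lemma A.1. Summing over times proves the claim. ∎

**Lemma A.4.** *For every $A'>0$ there is an integer $\Delta=O(\log U)$, independent of $E$ and $\rho$, such that $\mathbb P_\Pi(\mathcal S,\ \tau_M>\tau+\Delta)\le U^{-A'}$.*

*Proof.* Put $g=\kappa_1/2$. Since $\sigma=\infty$ on $\mathcal S$, Lemma A.2 gives $\mathbb P_\Pi(\mathcal S,\gamma(G)\le g)\le e^{-cU}$.

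Now fix $G$ with $\gamma(G)>g$. Put $n=\lceil2U/g\rceil$ and $x=g/\{2(1+g)\}$. Apply Lemma A.1, then (10), then (9) after time $\tau$. Outside an event of probability $Ke^{-cU}+U^{-A'-1}+2e^{-c\Delta}$, on $\{\tau<\infty\}$ we have

$$\tau_M\le n,\qquad Z_\tau>U-(A'+1)\log U,\qquad Z_{\tau+\Delta}-Z_\tau\ge x\{1+\gamma(G)\}\Delta.$$

If also $\tau_M>\tau+\Delta$, then $\tau+\Delta<n$, and the regret bound gives

$$\log M_{\tau+\Delta}\ge U-(A'+1)\log U+\{1+\gamma(G)\}\{x\Delta-K_g\log(n+1)\}.$$

For $\Delta=\lceil K\log U\rceil$ with $K$ large, the right side exceeds $U$, which is a contradiction. For large $K$, the exceptional probabilities also sum to at most $U^{-A'}$. ∎

The key step is nonasymptotic and uses no assumption on the model.

**Lemma A.5 (Imitation).** *Let $\rho\ge1$, let $\Delta\ge0$ be an integer, and put $\rho'=\rho+\Delta+1$. Let $\sigma'$ be the quitting time under $M$ with reward $\rho'$, and let $B=\mathcal S\cap\{\tau_M>\tau+\Delta\}$. Then*

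$$\mathbb P_\Pi(\sigma'<\sigma)\le\rho\rho'\,\mathbb P_\Pi(B).$$

*Proof.* Put $b_t=\mathbb P_\Pi(B\mid\mathcal F_t)$. It suffices to show that $b_t\ge1/(\rho\rho')$ on $\{\sigma'=t<\sigma\}$, since these events are disjoint and belong to $\mathcal F_t$.

On this event, $t<\tau_M$ and the continuation value $C'_t$ under $M$ is nonpositive. Consider the rule $\nu=\sigma\wedge(\tau+\Delta)=T+\Delta\mathbf 1_{\mathcal S}$. It copies the response to $E$, and waits $\Delta$ more steps if $E$ rejects.

If $t\ge\tau+\Delta$, then $B$ has already occurred and $b_t=1$.

If $\tau\le t<\tau+\Delta$, the rule $\nu$ gives $0\ge C'_t\ge\rho'(1-b_t)-\Delta$, so $b_t\ge1/\rho'$.

If $t<\tau$, then $t<T$, and (1) gives

$$0\ge C'_t\ge\mathbb E_\Pi[\rho'(\mathbf 1_{\mathcal S}-\mathbf 1_B)-(\nu-t)\mid\mathcal F_t]=C_t+\mathbb P_\Pi(\mathcal S\mid\mathcal F_t)-\rho'b_t>1/\rho-\rho'b_t.\qquad∎$$

*Proof of Theorem 4.4.* (a) By Lemma A.3, choose $H=\lceil K\log U\rceil$ so that $\mathbb P_F(H<\sigma'<\infty)\le U^{-A}/2$ for every reward $\rho'\ge U/\kappa_2$. Take $\Delta$ from Lemma A.4, and put $\rho'=\rho+\Delta+1$.

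Up to a null set, $\mathcal S\setminus\mathcal S(M,\rho')\subseteq\{\sigma'<\sigma\}$. The event $\{\sigma'\le H,\ \sigma'<\sigma\}$ belongs to $\mathcal F_H$. By (2) and Lemmas A.4 and A.5, its $\mathbb P_F$-probability is at most $Ke^H(\rho\rho'U^{-A'})^{1/2}$. Since $H$ does not depend on $A'$, this is at most $U^{-A}/2$ for large $A'$. Monotonicity in the reward completes the proof of (a).

(b) Choose $g\in(0,\kappa_1)$ and $J<\infty$ so that $\mathcal N=\{G:\gamma(G)\le g,\ d_{\rm KL}(G\|F)\le J\}$ has positive prior mass. By Lemma A.2, there is $t=\lceil K\log U\rceil$ such that $\mathbb P_\Pi(\sigma>t,G\in\mathcal N)<\Pi(\mathcal N)/2$ for every $E$. Hence some $G\in\mathcal N$ has $\mathbb P_G(\sigma\le t)\ge1/2$. Data processing gives

$$tJ\ge\tfrac12\log\{1/\mathbb P_F(\sigma\le t)\}-\log2.$$

Thus $\beta_F(E,\rho)\ge e^{-2tJ}/4\ge U^{-A_0}$. Now apply (a) with exponent $A+A_0$, and take the infimum over $E$.

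(c) Choose $\gamma(F)<g<\kappa_1$ and $t=\lfloor c_0U\rfloor$. Then

$$\mathbb P_F(\mathcal S)\le\mathbb P_F(\log M_t>gt)+\mathbb P_F(\sigma>t,\ \log M_t\le gt).$$

The first term is exponentially small in $U$ by Lemma A.1. The second is so by Lemma A.2 and (2). ∎

*Proof of Corollary 4.5.* The function $f(\rho)=-\log\beta_F(M,\rho)$ is nonnegative and nondecreasing. By Theorem 4.4(b), the integrand is at most $f(\rho+D)-f(\rho)+1/U$, with $D=K\log U$. Its integral is therefore at most $Df(U/\kappa_1+D)+O(1)$.

The hypothesis of (b) remains true for a slightly smaller $\kappa_1$, so $f(U/\kappa_1+D)=O(\log U)$. Divide by $|I_\alpha|$, which is of order $U$. The last assertion follows from Markov's inequality. ∎

### A.3 Proof of Theorem 4.6

Unlabelled probabilities and expectations are under $P$. We use two facts about a random walk with finite positive mean (Gut, 2009, Chapter 3). Its first-passage time over a level $h$, divided by $h$, converges in $L^1$ to the reciprocal of the mean. If the walk is non-arithmetic, its overshoot converges in law to the density $\mathbb P(H>x)/\mathbb EH$, where $H$ is the ladder height.

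**Step 1: an auxiliary stopping problem.** Define

$$v(y)=\inf_{\nu\ge0}\mathbb E[\nu+y\Lambda_\nu],\qquad\bar v(y)=1+\mathbb Ev(y\Lambda_1),$$

so that $v(y)=\min\{y,\bar v(y)\}$. Both functions are concave and nondecreasing. Stopping when $\Lambda_t$ first falls below a small constant shows that $v(y)=o(y)$ as $y\to\infty$. Jensen's inequality gives $\bar v\le1+v$.

Hence $\bar v(y)-y$ has a unique zero $y_*$, and it is optimal to stop as soon as $Y_t=y\Lambda_t\le y_*$. The gap $d=\bar v-v$ takes values in $[0,1]$ and vanishes on $[y_*,\infty)$.

Let $N=\inf\{t\ge1:\Lambda_t\le1\}$. Indifference at $y_*$ means $y_*=\mathbb EN+y_*\mathbb E\Lambda_N$, so

$$q_0:=\mathbb P_Q(N=\infty)=1-\mathbb E\Lambda_N=\mathbb EN/y_*>0.$$

For $H=-\log\Lambda_N$, Wald's identity gives $\mathbb EH=\delta\,\mathbb EN$. The limiting overshoot $O$ of $-\log\Lambda_t$ therefore satisfies $\mathbb Ee^{-O}=(1-\mathbb Ee^{-H})/\mathbb EH=1/(\delta y_*)$. For fixed $z\in(0,1]$, put $\nu_z=\inf\{t:Y_t\le zy_*\}$. Then

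$$\mathbb EY_{\nu_z}\to z/\delta\qquad(y\to\infty).\tag{11}$$

Wherever $v$ is differentiable, $yv'(y)=\mathbb EY_{\nu_1}\le y_*$. Integration gives, for fixed $\lambda\ge1$,

$$v(\lambda y)-v(y)\le y_*\log\lambda,\qquad v(\lambda y)-v(y)\to\frac{\log\lambda}{\delta}\quad(y\to\infty).\tag{12}$$

From now on $Y_0=y=u\rho/\omega$, for a fixed $u\in(0,1]$. By (4), $Y_0\to\infty$, $(\log Y_0)/\rho\to s$, and $\alpha\to0$. The posterior odds of $Q$ are $Y_t/(u\rho)$. The agent's conditional expected payoff from any rule thus has the sign of

$$\frac{Y_t}{u\rho}\,\mathbb E_Q[\text{payoff}\mid\mathcal F_t]+\mathbb E[\text{payoff}\mid\mathcal F_t].\tag{13}$$

**Step 2: a lower bound for arbitrary tests.** Put $\nu=\nu_1$ and $n=(1-u)\rho$. Suppose a sequence of tests satisfies

$$\xi:=\mathbf 1\{\nu<\tau\}\,\mathbb P_Q(\tau<\nu+n\mid\mathcal F_\nu)\to0\ \text{ in }P\text{-probability},\qquad\limsup\rho\,\mathbb P(\nu<\tau<\infty)\le a'.\tag{14}$$

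We claim that $b:=u\rho\beta_Q(E,\rho)/\omega=\mathbb E[Y_T;\mathcal S^c]$ satisfies

$$\liminf\delta b\ge z(a').\tag{15}$$

Let $\Gamma=\{\nu<T\}$. On $\Gamma$ we have

$$\rho\mathbf 1_{\mathcal S}-(T-\nu)\le u\rho\mathbf 1_{\mathcal S}+n\mathbf 1\{\tau<\nu+n\},\qquad Y_\nu\mathbb P_Q(\mathcal S\mid\mathcal F_\nu)=Y_\nu-\mathbb E[Y_T;\mathcal S^c\mid\mathcal F_\nu].$$

By (1), expression (13) for the optimal rule is positive at time $\nu$ on $\Gamma$. Integrating, and using $Y_\nu\le y_*$ and (14), gives

$$\mathbb E[T-\nu+Y_T\mathbf 1_{\mathcal S^c};\Gamma]\le\mathbb E[Y_\nu;\Gamma]+a'+o(1).\tag{16}$$

Fix $\lambda>1$, and use the following rule in the auxiliary problem started at $\lambda Y_0$. Stop at $\nu$ off $\Gamma$, and at $T$ on $\Gamma\setminus\mathcal S$. On $\Gamma\cap\mathcal S$, continue optimally after $T$.

We have $\mathbb P(\mathcal S)\le\alpha$ and $\mathbb E[Y_T;\Gamma]\le y_*$. By concavity, the cost incurred after $T$ on the last event is

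$$\mathbb E[v(\lambda Y_T);\Gamma\cap\mathcal S]\le\alpha\,v(\lambda y_*/\alpha)=o(1).$$

Together with (16) and $\mathbb E[\nu+Y_\nu]=v(Y_0)$, this yields

$$v(\lambda Y_0)\le v(Y_0)+a'+(\lambda-1)b'+o(1),\qquad b'=\mathbb E[Y_\nu;\Gamma^c]+\mathbb E[Y_T;\Gamma\setminus\mathcal S].$$

Optional stopping on the $\mathcal F_T$-event $\{T\le\nu\}\setminus\mathcal S$ gives $b'\le b+y_*\alpha$. By (12),

$$\liminf\delta b\ge\frac{\log\lambda-\delta a'}{\lambda-1}.$$

Take $\lambda=1/z(a')$ if $a'>0$, and let $\lambda\downarrow1$ if $a'=0$. This proves (15).

We now check (14) in each part of the theorem.

*For (a),* take $a'=a$. If $\kappa=0$, take $u=1$, so that $\xi=0$. Otherwise take $u>1-\kappa/\gamma$ and $(1-u)\gamma<h<\kappa$. A change of measure after time $\nu$, and the strong law, give

$$\mathbb E\xi\le e^{h\rho}\alpha+\mathbb P_Q\Big(\max_{j\le n}\log\Lambda_j>h\rho\Big)\to0.$$

*For (b),* Ville's inequality gives $\mathbb P(\nu<\tau<\infty)\le\alpha y_*/Y_0$, so we may take $a'=0$. At time $\nu$, the logarithmic distance to rejection is at least $\{\kappa+s+o(1)\}\rho$. By the strong law, $\xi\to0$ if $(1-u)\gamma<\kappa+s$. It also vanishes if $u=1$.

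*For (c),* $\kappa>0$ implies $a=0$, so we may take $a'=0$. By Ville's inequality, $\log E_\nu\le\sqrt\rho$ with probability tending to one. Hence $\xi\to0$ if $(1-u)g<\kappa$.

Letting $u$ decrease to the infimum of its permitted values proves all the lower bounds, including the divergence in (b).

**Step 3: a sufficient condition for continuation.** Fix $0<u<u'<1$ and $z\in(0,1]$. Put $n=(1-u')\rho$ and $D_t=\sum_{k=t}^{\nu_z-1}d(Y_k)$. Consider a collection of histories with $t<\nu_z\wedge\tau$ on which, uniformly,

$$\mathbb E_Q[(\tau-t-n)^+\mid\mathcal F_t]=o(\rho),\qquad\rho\,\mathbb P(\tau\le\nu_z\mid\mathcal F_t)\ge\mathbb E[D_t\mid\mathcal F_t].\tag{17}$$

We claim that, for large $\rho$, the agent continues at all these histories. For $z=1$ we have $D_t=0$, so the second condition is automatic.

Consider quitting at $\nu_z$, and let $q_t=\mathbb P_Q(\nu_z=\infty\mid\mathcal F_t)\ge q_0$. This rule is optimal for the auxiliary problem started at $Y_t/z$, so $\mathbb E[\nu_z-t\mid\mathcal F_t]\le Y_t/z$. Changing measure gives

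$$\mathbb E_Q[\nu_z-t;\ \nu_z<\infty\mid\mathcal F_t]\le\frac{zy_*}{Y_t}\,\mathbb E[\nu_z-t\mid\mathcal F_t]\le y_*.$$

The conditional payoff under $Q$ is therefore at least $u'\rho q_t-o(\rho)-y_*$, which exceeds $u\rho q_t$. Since $Y_tq_t=Y_t-\mathbb E[Y_{\nu_z}\mid\mathcal F_t]$, expression (13) strictly exceeds

$$Y_t-\mathbb E[\nu_z-t+Y_{\nu_z}\mid\mathcal F_t]+\rho\,\mathbb P(\tau\le\nu_z\mid\mathcal F_t).\tag{18}$$

Telescope the identity $1+\mathbb E[v(Y_{k+1})\mid\mathcal F_k]=v(Y_k)+d(Y_k)$ to obtain

$$\mathbb E[\nu_z-t+Y_{\nu_z}\mid\mathcal F_t]=v(Y_t)+\mathbb E[D_t\mid\mathcal F_t].\tag{19}$$

The remainder vanishes because $\nu_z$ is integrable and $v(Y_k)\le\mathbb E[\nu_z+y_*\mid\mathcal F_k]$ for $k<\nu_z$. By (17), (19), and $v(Y_t)\le Y_t$, expression (18) is nonnegative. This proves the claim.

Finally, (11) gives

$$\mathbb P_Q(\nu_z<\infty)=\frac{\mathbb EY_{\nu_z}}{Y_0}\sim\frac{z\,\omega}{\delta u\rho}.\tag{20}$$

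**Step 4: the upper bounds.** *For (b),* take $z=1$ and $u'<1-(\kappa+s)/\gamma$. Before $\nu_1$, the logarithmic distance to rejection is at most $\{\kappa+s+o(1)\}\rho$. The $L^1$ first-passage limit gives (17). Failure thus requires $\nu_1<\infty$. Apply (20), and let $u\uparrow1-(\kappa+s)/\gamma$.

*For (c),* take $z=1$, a small $\eta>0$, and $u'<1-(\kappa+\eta)/g$. Then (17) holds as long as $\log E_t\ge-\eta\rho$. For small $c>0$, the process $E_t^{-c}$ is a $Q$-supermartingale. So the $Q$-probability of ever falling below this level is at most $e^{-c\eta\rho}$, which is $o(\omega/\rho)$ because $s=0$. Apply (20), and let $\eta\downarrow0$ and $u\uparrow1-\kappa/g$.

*For (a),* take $u'<1-\kappa/\gamma$ and a small $\eta>0$. Reject at the first time $j$ at which

$$\Lambda_j/\Lambda_k\ge(k+1)(k+2)/(\eta\alpha)\quad\text{for some }0\le k<j.\tag{21}$$

This test has level $\eta\alpha$, by Ville's inequality and a union bound. Taking $k=t$ shows that the first condition in (17) holds for $t\le\rho^2$. Taking $k=0$ gives

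$$\mathbb P_Q(\tau>\rho^2)\le\{2/(\eta\alpha)\}^{1/2}\big(\mathbb E_Q\Lambda_1^{-1/2}\big)^{\lfloor\rho^2\rfloor}=o(\omega/\rho).$$

If $a=0$, take $z=1$. Failure requires $\nu_1<\infty$ or $\tau>\rho^2$, and (20) gives the bound as $u\uparrow1-\kappa/\gamma$.

If $a>0$, fix $z\in(z(a),1)$ and add a lottery. Since $P$ is nonatomic, some function $\psi(X)$ is uniform on $[0,1]$ under $P$. For $k<\nu_z$, declare a win at time $k+1$ if

$$\psi(X_{k+1})<(1+\eta)\,d(Y_k)/\rho.$$

Reject at the first win or at (21), whichever comes first. Earlier rejection preserves both bounds just established under $Q$.

By (19) and (12),

$$\mathbb E[D_t\mid\mathcal F_t]\le v(Y_t/z)-v(Y_t)\le y_*\log(1/z).$$

The expected number of future wins is $(1+\eta)\mathbb E[D_t\mid\mathcal F_t]/\rho$, and so is at most $K/\rho$ from any state. The strong Markov property at the first win now gives

$$\rho\,\mathbb P(\text{a win in }(t,\nu_z]\mid\mathcal F_t)\ge\frac{1+\eta}{1+K/\rho}\,\mathbb E[D_t\mid\mathcal F_t].$$

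This proves the second condition in (17).

It remains to check the level. By (11), (12), and (19),

$$\mathbb ED_0=v(Y_0/z)-v(Y_0)-(1/z-1)\,\mathbb EY_{\nu_z}\to\frac{z-1-\log z}{\delta}<a.$$

The type-I error is at most $\eta\alpha+(1+\eta)\mathbb ED_0/\rho$. Since $\alpha\rho\to a$, this is eventually below $\alpha$ if $\eta$ is small enough. Apply (20), and let $z\downarrow z(a)$ and $u\uparrow1-\kappa/\gamma$. ∎

### A.4 Examples for Remark 4.3

For $G\in\mathcal P_0$, take $P_G=G$, so that $\ell_G=0$. In general $\mathbb E_Ge^{-\ell_G}\le1$, so a uniform upper bound on $\ell_G$ implies Assumption 4.2(i).

**Gaussian mean.** For $G=N(\theta,1)$ with $\theta>0$, we have $\gamma(G)=\theta^2/2$. Also $\ell_G=\gamma(G)+\theta\xi$, with $\xi$ standard normal under $G$. This gives (i).

Suppose $\gamma(G)\ge g$, and restrict the integral (3) to $|\lambda-\theta|\le\sqrt{2g/t}$. There $\phi(\lambda)\ge\phi(2\theta)$, and the average of $e^{(\lambda-\theta)(S_t-t\theta)}$ over this interval is at least one. Hence

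$$M_t\ge4\sqrt{2g/t}\;e^{-g}\,\phi(2\theta)\,e^{Z_t^G},$$

which gives (ii).

**Bounded mean.** Let $\mathcal Q$ contain all distributions on $[0,1]$, and let the null be that the mean is at most $m\in(0,1)$. Put $e_\lambda(x)=1+\lambda(x/m-1)$. The universal portfolio $M_t=\int_0^1\prod_{i\le t}e_\lambda(X_i)\,d\lambda$ satisfies

$$M_t\ge(t+1)^{-1}\max_{\lambda\in[0,1]}\prod_{i\le t}e_\lambda(X_i)$$

(Cover & Ordentlich, 1996). For $G$ with mean above $m$, let $e=e_\lambda$ maximize $\mathbb E_G\log e_\lambda$. The first-order conditions give $\mathbb E_G[X/e]=m$ and $\mathbb E_G[1/e]\le1$. The latter is an equality unless $\lambda=1$, in which case $G(\{0\})=0$.

Let $P_G$ be the measure $G/e$, with any missing mass placed at zero. It has mean $m$, and $\ell_G=\log e\le\log(1/m)$. It attains $\gamma(G)$ by the Donsker–Varadhan inequality, because $\mathbb E_Pe\le1$ for every null $P$. Both conditions follow.

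**Finite alphabet.** Let $\mathcal P_0$ be a closed convex set of distributions on $k$ points, containing a strictly positive $P^\circ$. Let

$$M_t=\frac{\int\prod_{i\le t}G(X_i)\,dG}{\max_{P\in\mathcal P_0}\prod_{i\le t}P(X_i)},$$

where the integral is uniform over the simplex. This is an e-process (Wasserman et al., 2020).

For a convex null, $\mathbb E_Pe^{\ell_G}\le1$ for all $P\in\mathcal P_0$ (Grünwald et al., 2024; Anonymous, 2026, Proposition 4.4). Thus $e^{\ell_G}\le1/\min_xP^\circ(x)$, which gives (i).

The uniform mixture gives each empirical distribution $\hat G_t$ probability at least $(t+1)^{1-k}$. Therefore

$$\log M_t\ge t\gamma(\hat G_t)-(k-1)\log(t+1).$$

The Donsker–Varadhan inequality gives $t\gamma(\hat G_t)\ge Z_t^G$, which proves (ii).

**Oracle process.** Let $\mathcal Q=\mathcal P_0\cup\{Q\}$, with $\gamma(Q)$ finite and attained, and with $\mathcal P_0$ convex and dominated. Then $M_t=\exp(Z_t^Q)$ is an e-process by the same proposition, and its regret at $Q$ is zero. Assumption 4.2 holds whenever $\ell_Q$ has a moment-generating function under $Q$ that is finite near zero. This includes the three-point example of Anonymous (2026) in which local stability fails.
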